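# Federated Learning with Local Differential Privacy: The Exponential Price of Privacy in Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning (FL) with local differential privacy (LDP), each user protects every record in its dataset from the server. In the standard single-record estimation problems, privacy requires no extra communication, because only the stricter of the two constraints affects the optimal error. We prove that this principle fails exponentially when users hold many records. For learning a distribution on $d$ symbols, a utility that takes $\lceil\log_2 d\rceil$ bits per user without privacy takes $\sqrt d\,e^{-\epsilon}$ bits with $\epsilon$-LDP, up to a logarithmic factor, under arbitrary interaction. We then determine the trade-off between privacy, utility, and transmission rate for every smooth strongly convex loss and every full-support distribution on a finite alphabet, for $\epsilon\le1$ and a large number of heterogeneous users. The formula is tight up to universal constants. A new mechanism attains it with pure LDP and one message per user. The formula also shows that, in this regime, the price of privacy is never more than exponential.

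## 1. Introduction

An FL system has to balance the privacy of its users, the quality of the learned model, and the amount of data transmitted. Kim, Günlü, and Schaefer [1] study these three quantities for federated stochastic gradient descent with Gaussian noise, where each user holds a dataset and protects its individual records. Their bounds suggest that stronger privacy raises the transmission rate. These bounds concern one algorithm and measure the rate by a differential entropy, so they leave open whether privacy forces a user to send more bits.

The literature mostly points the other way. Private messages can be compressed [2, 3, 4]. With one record per user, Chen, Kairouz, and Özgür [5] show for mean and distribution estimation that the error under both constraints has the order of the larger of the two separate errors. For users with many records, privacy–utility trade-offs are studied in [6, 7, 8, 9]. The three-way trade-off for the worst-case convex loss is studied in [10], where the lower bound is again a maximum of separate terms. Rate constraints without privacy are treated in [11, 12], and problem-dependent privacy costs without rate constraints in [13, 14, 15]. Secure aggregation is known to increase communication [16], and user-level privacy can increase the memory of streaming algorithms exponentially [17]. Neither result applies to the model of [1].

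Our first contribution is to prove that the optimal rate does increase with privacy, by an exponential amount. This happens for distribution estimation, the same problem for which [5] finds no such effect with one record per user. Our second contribution is a formula for the optimal utility of each individual learning problem, which allows users to have distinct dataset sizes, privacy levels, and rates. Its constants do not depend on the dimension, the condition number, or the tails of the gradients, and it has no logarithmic gap. Our lower bounds allow full interaction and small positive $\delta$, while our protocols have $\delta=0$.

## 2. System Model

### 2.1. Federated protocols

There are a server and $K$ users. User $k$ holds a dataset $\mathcal D_k$ of $n_k$ records. All records are drawn independently from an unknown distribution $P$ on a finite alphabet $\mathcal X$. For each $x\in\mathcal X$, the loss $\ell(\cdot,x):\mathbb R^d\to\mathbb R$ is three times continuously differentiable and $\lambda$-strongly convex, with $\lambda>0$. Define

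$$\mathcal L_P(w)=\mathbb E_{x\sim P}\,\ell(w,x),\qquad w_P=\arg\min\mathcal L_P,\qquad H_P=\nabla^2\mathcal L_P(w_P).$$

A protocol uses public randomness $\omega$ and independent private coins at each user. Bits are sent one at a time. The next speaker and the decision to stop are functions of $\omega$ and the previous bits. A transmitted bit may also depend on the speaker's dataset and coins. The server's view $Y$ consists of $\omega$ and all transmitted bits, and its output is $\hat w(Y)$. Broadcasts from the server are free.

The *transmission rate* of user $k$ is an integer $B_k\ge1$ that bounds the total number of bits it sends over all rounds. The risk and the utility are

$$\mathcal R(P)=\mathbb E\,\mathcal L_P(\hat w)-\mathcal L_P(w_P),\qquad \mathcal U(P)=1/\mathcal R(P).$$

This is the utility of [1], applied to the population loss. Throughout, $\log$ has base 2, and $c,C$ denote positive universal constants that may change between appearances.

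### 2.2. Local differential privacy (LDP)

A protocol is $(\epsilon_k,\delta_k)$-LDP for user $k$ if

$$\Pr[Y\in\mathcal S\mid\mathcal D_k]\le e^{\epsilon_k}\Pr[Y\in\mathcal S\mid\mathcal D_k']+\delta_k$$

for every event $\mathcal S$, all fixed datasets of the other users, and all $\mathcal D_k,\mathcal D_k'$ that differ in one record. A protocol is *admissible* if it meets the privacy and rate constraints of every user. Users are *identical* if they share the parameters $(n,\epsilon,\delta,B)$.

## 3. Optimal Trade-offs between Privacy, Utility, and Rate

We first solve one problem for finite $K$ and obtain the exponential separation. We then treat all losses for large $K$.

### 3.1. Theoretical Analysis

Let $\mathcal X=\{1,\dots,d\}$ and $\ell(w,x)=\frac12\|w-e_x\|^2$, where $e_x$ is the $x$-th standard basis vector. This loss is 1-smooth and 1-strongly convex, and its risk is $\frac12\mathbb E\|\hat w-P\|^2$. Let $\mathcal R^*$ be the infimum of $\sup_P\mathcal R(P)$ over admissible protocols. The following theorem is proved in Appendix B.

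**Theorem 1.** *Consider identical users with $1\le\epsilon\le\ln(d/n)$ and $0\le\delta\le1/(nd)$. For every $K$ and $B$,*

$$\mathcal R^*\ \ge\ c\,\min\left\{\frac{d}{Kne^{\epsilon}\min\{B,n\}},\ \frac1d\right\}.\tag{1}$$

*If $B\ge C\log d$, a noninteractive protocol with $\delta=0$ attains*

$$\sup_P\mathcal R(P)\ \le\ \frac{C\,d}{Kne^{\epsilon}\min\{B/\log d,\ n\}}.\tag{2}$$

**Corollary 1.** *Let $n=\lceil C_0\sqrt d\rceil$ and $K\ge C_0d$ for a sufficiently large universal constant $C_0$, and let $\epsilon,\delta$ be as in Theorem 1. Without privacy, rate $\lceil\log d\rceil$ gives utility at least $2K$ for every $P$. With privacy, the least rate $B^*$ that gives the same guarantee satisfies*

$$c\sqrt d\,e^{-\epsilon}\ \le\ B^*\ \le\ C\sqrt d\,e^{-\epsilon}\log d .$$

*Proof Sketch.* A nonprivate user can name one of its records, which yields Fisher information exponential in the message length. Privacy keeps the posterior of each record within a factor $e^\epsilon$ of its prior. In that range, $\chi^2$-information is at most $2e^\epsilon$ times mutual information, so Fisher information grows only linearly with the rate. The matching protocol splits the records into groups and reports one smoothed, hashed sample from each group. ∎

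Thus, at $\epsilon=1$, any two of privacy, utility $2K$, and logarithmic rate can be achieved together, but all three cannot. Within the stated range, each unit decrease of $\epsilon$ multiplies both bounds on the necessary rate by $e$.

We next consider a general loss. For $f:\mathcal X\to\mathbb R^d$ and a distribution $Q$, let $V_Q(f)$ be the covariance matrix of $f(x)$ under $x\sim Q$. Set

$$\gamma_Q(f)=\operatorname{tr}\big(V_Q(f)^{1/2}\big),\qquad\Gamma(f)=\max_Q\gamma_Q(f).$$

The quantity $\Gamma$ is due to Nikolov and Tang [15]. Define the cost of $f$ to user $k$ as

$$\Psi_k(P,f)=\frac{\operatorname{tr}V_P(f)}{n_k}+\frac{\gamma_P(f)^2}{n_kB_k}+\frac{\Gamma(f)^2}{n_k^2\epsilon_k^2}.\tag{3}$$

The users divide the normalized gradient $\varphi_P(x)=H_P^{-1/2}\nabla\ell(w_P,x)$ among themselves at the least total cost:

$$\Phi(P)=\min\Big\{\sum_{k=1}^K\Psi_k(P,f_k)\ :\ \sum_{k=1}^Kf_k=\varphi_P\Big\}.\tag{4}$$

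To let $K$ grow, fix the loss and a list of $J$ user types $(n_j,\epsilon_j,\delta_j,B_j)$, with repetitions allowed. Take $N$ users of each type, so that $K=JN$. By convexity, $K\Phi(P)$ does not depend on $N$. The next theorem is proved in Appendix C.

**Theorem 2.** *Suppose that $0<\epsilon_k\le1$ for all $k$.*

*(a) There are admissible two-stage protocols, with $\delta_k=0$ and at most one message per user, such that, uniformly in $P$,*

$$\mathcal R(P)\le C\,\Phi(P)+o(1/K).$$

*(b) Let $p_{\min}=\min_xP(x)>0$ and $\delta_k\le p_{\min}\epsilon_k^2/(2n_k)$. For every neighborhood $\mathcal N$ of $P$ and all sufficiently large $K$, every admissible protocol satisfies*

$$\sup_{P'\in\mathcal N}\mathcal R(P')\ge c\,\Phi(P).$$

*Proof Sketch.* We show that $f$ is the influence function of a private $B_k$-bit statistic of variance $v$ exactly when $\Psi_k(P,f)\le v$, up to constants. Necessity follows from the information bounds behind Theorem 1, and the van Trees inequality [18] then gives (b).

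For sufficiency, the user plants a public $B_k$-bit string in its data by erasing records with slightly biased probabilities. It then discards the string and transmits a posterior sample of it. The transmitted string is private. Its displacement from the planted string has mean linear in each record's value of $f$, and an inequality on the hypercube bounds the variance. ∎

For identical users, write $V=V_P(\varphi_P)$. The optimal risk near $P$ is then, up to universal constants,

$$\frac1K\left[\frac{\operatorname{tr}V}{n}+\frac{(\operatorname{tr}V^{1/2})^2}{nB}+\frac{\Gamma(\varphi_P)^2}{n^2\epsilon^2}\right].\tag{5}$$

The first term is the sampling error, and the third is the cost of privacy at unlimited rate. The second term depends on the gradients only through their covariance. Under privacy, sparse gradients therefore need as many bits as dense gradients with the same covariance.

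To compare with nonprivate protocols, fix a full-support $P$ and identical users with $\delta=0$. Define

$$r(\epsilon,B)=\inf_{\mathcal N\ni P}\ \liminf_{K\to\infty}\ K\inf_{\text{admissible}}\ \sup_{P'\in\mathcal N}\mathcal R(P'),$$

where $\epsilon=\infty$ means that there is no privacy constraint.

**Corollary 2.** *For every loss and every $\epsilon\le1$,*

$$r(\epsilon,2^B)\le C\max\Big\{r(\infty,B),\ \inf_{B'}r(\epsilon,B')\Big\}.$$

Hence the principle that the stricter constraint decides is restored if the private protocol may use $2^B$ bits in place of $B$. Corollary 1 shows that $c\,2^{B/2}$ bits can be necessary.

### 3.2. Comparisons with Existing Bounds

Table 1 lists the risks for distribution estimation. With one record per user, the joint cost is the larger of the two separate costs. With many records, it exceeds the larger one by a factor of at least $\min\{n/B,\ d/(ne^\epsilon)\}$, up to logarithms.

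**Table 1.** $K$ times the minimax risk for large $K$ and $1\le\epsilon\le\ln(d/n)$. The last three rows assume $C\log d\le B\le n$ and omit factors of $\log d$.

| Setting | Scaled risk |
|---|---|
| One record, both constraints [5] | $d/\min\{e^\epsilon,2^B\}$ |
| $n$ records, rate only (send raw records) | at most $1/B$ |
| $n$ records, privacy only (Theorem 1) | $d/(n^2e^\epsilon)$ |
| $n$ records, both constraints (Theorem 1) | $d/(nBe^\epsilon)$ |

For $\epsilon\le1$ and large $K$, Theorem 2 removes the logarithm. Here $\operatorname{tr}V\le1$ and $\Gamma^2\le d$ for every $P$, and the uniform distribution has $\operatorname{tr}V=1-1/d$ and $(\operatorname{tr}V^{1/2})^2=(d-1)^2/d$. The minimax risk is therefore of order $d/(Kn\min\{d,B,n\epsilon^2\})$.

Suppose next, as in [1], that the gradients have norm at most $G$. Then $\operatorname{tr}V\le G^2/\lambda$ and $\Gamma(\varphi_P)^2\le dG^2/\lambda$. Choosing each $f_k$ proportional to $\varphi_P$ in (4) gives, for large $K$,

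$$\mathcal U(P)\ \ge\ \frac{c\lambda}{G^2}\sum_{k=1}^K\min\Big\{n_k,\ \frac{n_kB_k}{d},\ \frac{n_k^2\epsilon_k^2}{d}\Big\}.$$

For a $\mu$-smooth loss and identical users that sample one record per round on average, the empirical-loss guarantee in [1] corresponds to the last term divided by $(\mu/\lambda)\log(1/\delta)$. Neither factor is needed here.

## 4. Conclusion

Record-level LDP can increase the optimal transmission rate of FL exponentially. For $\epsilon\le1$ and many users, the convex program (4) gives the optimal utility of each smooth strongly convex problem up to universal constants, and the increase in rate is at most exponential.

Theorem 1 holds for every $K$ and uses an efficient protocol. Theorem 2 is asymptotic: the required number of users depends on the problem, and the mechanism takes time exponential in the rate. An efficient version for finite $K$, and a formula for general losses when $\epsilon>1$, remain open.

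## References

[1] M. Kim, O. Günlü, and R. F. Schaefer, "Federated learning with local differential privacy: Trade-offs between privacy, utility, and communication," arXiv:2102.04737, 2021.

[2] R. Bassily and A. Smith, "Local, private, efficient protocols for succinct histograms," STOC, 2015.

[3] V. Feldman and K. Talwar, "Lossless compression of efficient private local randomizers," ICML, 2021.

[4] Y. Liu, W.-N. Chen, A. Özgür, and C. T. Li, "Universal exact compression of differentially private mechanisms," arXiv:2405.20782, 2024.

[5] W.-N. Chen, P. Kairouz, and A. Özgür, "Breaking the communication-privacy-accuracy trilemma," arXiv:2007.11707, 2020.

[6] A. Lowy and M. Razaviyayn, "Private federated learning without a trusted server: Optimal algorithms for convex losses," arXiv:2106.09779, 2021.

[7] C. Gao, A. Lowy, X. Zhou, and S. J. Wright, "Private heterogeneous federated learning without a trusted server revisited," arXiv:2407.09690, 2024.

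[8] T. Cai, A. Chakraborty, and L. Vuursteen, "Optimal federated learning for functional mean estimation under heterogeneous privacy constraints," arXiv:2412.18992.

[9] A. Auddy, X. Peng, and S. Paul, "Statistical limits and efficient algorithms for differentially private federated learning," arXiv:2605.18656, 2026.

[10] S. Salgia, N. Pavlovic, Y. Chi, and Q. Zhao, "Characterizing the accuracy-communication-privacy trade-off in distributed stochastic convex optimization," arXiv:2501.03222, 2025.

[11] J. Acharya, C. Canonne, Y. Liu, Z. Sun, and H. Tyagi, "Distributed estimation with multiple samples per user: Sharp rates and phase transition," NeurIPS, 2021.

[12] L. P. Barnes, Y. Han, and A. Özgür, "Lower bounds for learning distributions under communication constraints via Fisher information," JMLR, 2020.

[13] J. C. Duchi and F. Ruan, "The right complexity measure in locally private estimation: It is not the Fisher information," Ann. Statist., 2024.

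[14] A. Edmonds, A. Nikolov, and J. Ullman, "The power of factorization mechanisms in local and central differential privacy," STOC, 2020.

[15] A. Nikolov and H. Tang, "General Gaussian noise mechanisms and their optimality for unbiased mean estimation," arXiv:2301.13850, 2023.

[16] W.-N. Chen, A. Özgür, G. Cormode, and A. Bharadwaj, "The communication cost of security and privacy in federated frequency estimation," arXiv:2211.10041, 2022.

[17] A. Epasto, X. Lyu, and P. Manurangsi, "Keeping a secret requires a good memory: Space lower-bounds for private algorithms," arXiv:2602.12209, 2026.

[18] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," Bernoulli, 1995.

[19] L. P. Barnes, W.-N. Chen, and A. Özgür, "Fisher information under local differential privacy," IEEE J. Sel. Areas Inf. Theory, 2020.

[20] A. Ghosh, T. Roughgarden, and M. Sundararajan, "Universally utility-maximizing privacy mechanisms," STOC, 2009.

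[21] F. McSherry and K. Talwar, "Mechanism design via differential privacy," FOCS, 2007.

[22] Y.-X. Wang, S. Fienberg, and A. Smola, "Privacy for free: Posterior sampling and stochastic gradient Monte Carlo," ICML, 2015.

[23] S. Chatterjee, "Concentration inequalities with exchangeable pairs," Ph.D. thesis, Stanford University, 2005.

[24] B. Z. Bobrovsky and M. Zakai, "A lower bound on the estimation error for certain diffusion processes," IEEE Trans. Inf. Theory, 1976.

[25] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[26] L. Steinberger, "Efficiency in local differential privacy," Ann. Statist., 2024.

## Appendix A. Information Bounds

We use the Fisher information method of [12, 19]. The step that couples privacy with rate is (6) below.

Let $P$ have full support. Fix a user with parameters $(n,\epsilon,\delta,B)$ and records $x_1,\dots,x_n$. Define

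$$\psi_i(x,Y)=\frac{\Pr[x_i=x\mid Y]}{P(x)}-1,\qquad g(x,Y)=\sum_{i=1}^n\psi_i(x,Y).$$

In this appendix, $\mathbb E_P$ averages the argument $x$ over $P$, independently of $Y$.

**Lemma 1.** *Every admissible protocol satisfies*

$$\mathbb E\,\mathbb E_P\,g^2\le3e^\epsilon nB+4n^2\delta|\mathcal X|,\tag{6}$$

$$\mathbb E\,g(x,Y)^2\le n^2\Big(2\min\{(e^\epsilon-1)^2,\,2e^\epsilon\}+\frac{4\delta}{P(x)}\Big)\quad\text{for all }x.\tag{7}$$

*Without any privacy assumption,*

$$\mathbb E\,\mathbb E_P\,g^2\le n2^B.\tag{8}$$

*Proof.* Given $\omega$ and the datasets, a transcript $y$ has probability $\prod_lq_l(y,\omega,\mathcal D_l)$. Here $q_l\in[0,1]$ is the probability, over the coins of user $l$, that its bits agree with $y$. Let $\bar q_l$ be the average of $q_l$ over $\mathcal D_l$.

For the fixed user $k$, the posterior density of $\mathcal D_k$ relative to its prior is $\Lambda=q_k/\bar q_k$. Under the product of the marginals of $\mathcal D_k$ and $Y$, the bound $q_k^2\le q_k$ gives

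$$\mathbb E\Lambda^2\le\mathbb E_\omega\sum_y\prod_{l\ne k}\bar q_l\le2^B.$$

For the last inequality, replace user $k$ by one that sends fair coin flips. The resulting transcript probabilities are at least $2^{-B}\prod_{l\neq k}\bar q_l$ and sum to one.

For fixed $Y$, the functions $\psi_i(x_i,Y)$ are the projections of $\Lambda$ onto the mutually orthogonal spaces of centered functions of $x_i$. Since $g^2\le n\sum_i\psi_i^2$, this proves (8). Jensen's inequality and the independence of the records also give, in nats,

$$\sum_iI(x_i;Y)\le I(\mathcal D_k;Y)\le\ln\mathbb E\Lambda^2\le B\ln2.\tag{9}$$

Now fix $i$ and $x$, and put $\rho=1+\psi_i(x,Y)\in[0,1/P(x)]$. This is the density of the law of $Y$ given $x_i=x$, relative to the law of $Y$. Averaging the privacy inequalities over the remaining variables gives

$$\mathbb E(\rho-e^\epsilon)_+\le\delta,\qquad\mathbb E(e^{-\epsilon}-\rho)_+\le\delta.$$

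Let $\bar\rho$ be $\rho$ clipped to $[e^{-\epsilon},e^\epsilon]$. Then $\mathbb E(\rho-\bar\rho)^2\le2\delta/P(x)$, and hence

$$\mathbb E\psi_i(x,Y)^2\le2\mathbb E(\bar\rho-1)^2+4\delta/P(x).\tag{10}$$

We have $|\bar\rho-1|\le e^\epsilon-1$ and $\mathbb E|\bar\rho-1|\le2$, which proves (7).

The function $h(t)=t\ln t-t+1$ satisfies $h(1)=h'(1)=0$ and $h''\ge e^{-\epsilon}$ on $(0,e^\epsilon]$, and it increases away from 1. Thus

$$(\bar\rho-1)^2\le2e^\epsilon h(\bar\rho)\le2e^\epsilon h(\rho).$$

Since $\mathbb E\,\mathbb E_P\,h(\rho)=I(x_i;Y)$ and $4\ln2<3$, (9) and (10) give (6). ∎

Consider a family $P_\theta(x)=P(x)+\langle\theta,\nu(x)\rangle$ of full-support distributions, where $\theta\in[-b,b]^D$ and $\sum_x\nu(x)=0$. The score of $Y$ is $\sum_kS_k$, where

$$S_k=\nabla_\theta\ln\bar q_k=\sum_x\nu(x)\,g_k(x,Y)\tag{11}$$

and $g_k$ is the function $g$ of user $k$ under $P_\theta$.

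These terms are orthogonal. Indeed, $\sum_y\prod_l\bar q_l=1$ still holds when each user has its own parameter. Differentiating with respect to the parameters of two users $k\ne l$ gives $\mathbb E\langle S_k,S_l\rangle=0$.

Give $\theta$ the prior density proportional to $\prod_j\cos^2(\pi\theta_j/2b)$. For every continuously differentiable $u:[-b,b]^D\to\mathbb R^D$ and every estimator $\hat u(Y)$, the van Trees inequality [18] states that

$$\mathbb E\|\hat u-u(\theta)\|^2\ge\frac{(\mathbb E\operatorname{div}u(\theta))^2}{\sum_k\mathbb E\|S_k\|^2+D\pi^2/b^2}.\tag{12}$$

## Appendix B. Proofs of Theorem 1 and Corollary 1

### B.1. Lower bound

Let $D=\lfloor d/2\rfloor$ and $b=1/(2d)$. Perturb the uniform distribution by $+\theta_j$ at symbol $2j-1$ and by $-\theta_j$ at symbol $2j$. All probabilities remain at least $1/(2d)$, so (11) gives

$$\|S_k\|^2\le2\sum_xg_k(x,Y)^2\le4d\,\mathbb E_{P_\theta}g_k^2.$$

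Since $\delta\le1/(nd)$, (6) and (7) imply

$$\mathbb E\|S_k\|^2\le32\,d\,ne^\epsilon\min\{B,n\}.$$

For $\hat\theta_j=(\hat w_{2j-1}-\hat w_{2j})/2$, we have $\frac12\|\hat w-P_\theta\|^2\ge\|\hat\theta-\theta\|^2$. Applying (12) with $u(\theta)=\theta$ yields

$$\mathcal R^*\ge\frac{D^2}{32Kd\,ne^\epsilon\min\{B,n\}+4\pi^2Dd^2},$$

which implies (1).

### B.2. Upper bound

A *noisy count* of $t\in\{0,\dots,n\}$ is $t+Z$ clipped to $[0,n]$, where $\Pr[Z=z]\propto e^{-|z|/16}$ on the integers [20]. Independent noisy counts of disjoint classes of records are jointly $1/8$-LDP.

The mean overshoot past either endpoint does not depend on $t$, because the tails of $Z$ are geometric. The server can therefore compute the conditional mean of $t+Z$ given the clipped value. This estimate $\hat t$ is unbiased and has variance at most $\operatorname{Var}Z\le C$.

Fix an integer $1\le m\le n$. Partition the alphabet into $m$ parts of size at most $2d/m$, and put

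$$R=\lceil2ne^\epsilon/m\rceil,\qquad\alpha=4e^{-\epsilon}.$$

Note that $8\le\alpha R\le10n/m$. Each user proceeds as follows.

1. It sends a noisy count $\tilde l_j$ of the number $l_j$ of its records in each part $j$. Put $t_j=\tilde l_j+1$, $t=\sum_jt_j$, and $r_j=\lceil mt_j/t\rceil$.
2. It assigns each record of part $j$, privately and independently, to one of $r_j$ groups chosen uniformly. There are at most $2m$ groups in total. It sends a noisy count of the size $l_o$ of every group $o$.
3. Each group has an independent, public, uniformly random hash $h_o:\mathcal X\to\{1,\dots,R\}$. Let $c_{o,i}$ count the records of group $o$ that are hashed to $i$. The user sends an index $i_o$, which equals $i$ with probability $(c_{o,i}+\alpha)/M_o$, where $M_o=l_o+\alpha R$.

*Rate.* Since $ne^\epsilon\le d$, the message has at most $Cm\log d$ bits.

*Privacy.* Step 1 costs $1/8$. Given its output, couple the group assignments of the unchanged records. Step 2 then costs $1/8$. In Step 3, adding one record multiplies any output probability by a factor in $[8/9,\ 1+e^\epsilon/4]$. Replacing a record therefore multiplies it by at most

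$$\tfrac98\big(1+e^\epsilon/4\big)\le e^{\epsilon-1/4},$$

where we used $\epsilon\ge1$. The whole message is $\epsilon$-LDP.

*Risk.* Condition on the groups. Let $l_{o,x}$ be the multiplicity in group $o$ of a symbol $x$ from the corresponding part. Averaging over the hash gives

$$\Pr[i_o=h_o(x)]=\frac1R+\Big(1-\frac1R\Big)\frac{l_{o,x}}{M_o}.$$

The count estimate $\hat l_o$ is independent of $(i_o,h_o)$. Hence

$$\hat l_{o,x}=(\hat l_o+\alpha R)\,\frac{\mathbf 1\{i_o=h_o(x)\}-1/R}{1-1/R}$$

is unbiased for $l_{o,x}$, with second moment at most $CM_o^2(l_{o,x}/M_o+2/R)$. The sum of these second moments over the part is at most

$$CM_o^2\Big(1+\frac{4d}{mR}\Big)\le CM_o^2\,\frac{d}{ne^\epsilon}.$$

It remains to bound $\mathbb E\sum_oM_o^2$. Given Step 1, the group sizes are binomial, so

$$\mathbb E\sum_ol_o^2\le n+\mathbb E\sum_j\frac{l_j^2}{r_j}\le n+\frac1m\,\mathbb E\Big[t\sum_j\frac{l_j^2}{t_j}\Big].$$

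Let $Z_j$ be the noise in Step 1. Then $l_j^2/t_j\le2t_j+2Z_j^2$ and $t\le2n+\sum_j|Z_j|$. Since $m\le n$, it follows that $\mathbb E\sum_oM_o^2\le Cn^2/m$.

The group estimates are conditionally independent. Their sum divided by $n$ is therefore an unbiased estimate of $P$, with mean squared error at most

$$\frac1n+\frac{Cd}{mne^\epsilon}\le\frac{(C+1)d}{mne^\epsilon}.$$

Averaging over the users and choosing $m=\min\{n,\lfloor B/(C\log d)\rfloor\}$ proves (2). ∎

### B.3. Proof of Corollary 1

Without privacy, each user sends one record. The empirical distribution of these records has risk at most $1/(2K)$.

With privacy, take $C_0$ so large that $1/(2K)<c/d$ for the constant in (1). Risk at most $1/(2K)$ then forces $B\ge2cd/(ne^\epsilon)$. Conversely, (2) gives this risk once $\min\{B/\log d,n\}\ge2Cd/(ne^\epsilon)$, and the condition on $n$ holds for large $C_0$. ∎

## Appendix C. Proofs of Theorem 2 and Corollary 2

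The quantity $\gamma_Q(f)$ is the nuclear norm of the matrix with columns $\sqrt{Q(x)}\,(f(x)-\mathbb E_Qf)$. Consequently, $\Psi_j(P,\cdot)^{1/2}$ is a norm on functions modulo constants, and $\Psi_j$ is jointly continuous.

Let $\Phi_1=N\Phi$ be the value of (4) with one user of each type. The $\Gamma$ terms confine its minimizers to a compact set modulo constants, uniformly in $P$. Hence $\Phi_1$ is continuous on the probability simplex.

### C.1. Converse

Let $P'$ be a distribution with $P'(x)\ge p_{\min}/2$ for all $x$, and compute expectations under $P'$. By Lemma 1 and the assumption on $\delta_k$,

$$\mathbb E\,\mathbb E_{P'}g_k^2\le11n_kB_k,\qquad\max_x\mathbb E\,g_k(x,Y)^2\le10n_k^2\epsilon_k^2.$$

For a square-integrable statistic $A(Y)\in\mathbb R^d$, define its influence function for user $k$ by

$$f(x)=\mathbb E[A\,g_k(x,Y)]=\sum_i\big(\mathbb E[A\mid x_i=x]-\mathbb EA\big).$$

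Centered functions of distinct records are orthogonal, so $\operatorname{tr}V_{P'}(f)\le n_k\mathbb E\|A\|^2$. Moreover, $f$ is an average of rank-one functions. The triangle inequality for $\gamma_Q$ and the Cauchy–Schwarz inequality give

$$\gamma_Q(f)^2\le\mathbb E\|A\|^2\cdot\mathbb E\,\mathbb E_Q\,g_k^2\quad\text{for every }Q.$$

Adding the three bounds, we obtain

$$\Psi_k(P',f)\le22\,\mathbb E\|A\|^2.\tag{13}$$

For $\nu:\mathcal X\to\mathbb R^d$ with zero sum, write

$$\langle f,\nu\rangle=\sum_x\langle f(x),\nu(x)\rangle,\qquad\Psi_k^*(P',\nu)=\sup_{f\text{ nonconstant}}\frac{\langle f,\nu\rangle^2}{\Psi_k(P',f)}.$$

For $A=S_k$, (11) gives $\langle f,\nu\rangle=\mathbb E\|S_k\|^2$. Thus (13) implies

$$\mathbb E\|S_k\|^2\le22\,\Psi_k^*(P_\theta,\nu).\tag{14}$$

Assume $\Phi_1(P)>0$, since otherwise there is nothing to prove. The norm

$$f\mapsto\min_{f_1+\dots+f_J=f}\Big(\sum_j\Psi_j(P,f_j)\Big)^{1/2}$$

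is a quotient of an $\ell_2$ direct sum. Its squared dual norm is therefore $\sum_j\Psi_j^*(P,\nu)$. Hence there is a $\nu$ with

$$\sum_{j=1}^J\Psi_j^*(P,\nu)=1,\qquad\langle\varphi_P,\nu\rangle=\Phi_1(P)^{1/2}.$$

Put $u(\theta)=-H_P^{1/2}w_{P_\theta}$. Differentiating $\nabla\mathcal L_{P_\theta}(w_{P_\theta})=0$ shows that $\operatorname{div}u(0)=\langle\varphi_P,\nu\rangle$.

Write $\|w\|_H=\|H_P^{1/2}w\|$. By continuity, there are $b,b_0>0$, independent of $K$, such that the following hold for all $\theta\in[-b,b]^d$:

- $P_\theta\in\mathcal N$ and $\min_xP_\theta(x)\ge p_{\min}/2$;
- $\sum_j\Psi_j^*(P_\theta,\nu)\le2$ and $\operatorname{div}u(\theta)\ge\frac12\Phi_1(P)^{1/2}$;
- $\|w_{P_\theta}-w_P\|_H\le b_0/2$, and $\nabla^2\mathcal L_{P_\theta}\succeq H_P/2$ on the ball $\|w-w_P\|_H\le b_0$.

Let $\tilde w=\hat w$ if $\hat w$ lies in this ball, and let $\tilde w=w_P$ otherwise. The excess loss of $\hat w$ is at least $\frac14\|\tilde w-w_{P_\theta}\|_H^2$. Inside the ball, this follows from the Hessian bound. Outside it, convexity makes the excess loss at least $\frac14(b_0/2)^2$.

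Now (12) and (14) give

$$\sup_{P'\in\mathcal N}\mathcal R(P')\ge\frac{\Phi_1(P)}{16\,(44N+d\pi^2/b^2)}.$$

For large $N$, this proves part (b). ∎

### C.2. The plant-and-resample mechanism

Three ingredients of the construction are known. Posterior sampling with bounded likelihood ratios is private [21, 22]. Antisymmetric functions of an exchangeable pair can be built by solving a Poisson equation [23]. Bayesian variance bounds can be obtained from finite likelihood ratios [24]. The planting step lets us combine them for arbitrary data distributions.

**Lemma 2.** *Let $Q$ have full support, let $\mathbb E_Qf=0$, and consider a user with $n$ records, rate $B$, and $0<\epsilon\le1$. There are a $B$-bit mechanism and a decoder output $a\in\mathbb R^d$ with the following properties. The mechanism is symmetric in the records and is $(\epsilon,0)$-LDP for each value of the public randomness. When the records are drawn from $Q$,*

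$$\mathbb Ea=0,\qquad n\,\mathbb E[a\mid x_1=x]=f(x),\qquad\mathbb E\|a\|^2\le C\,\Psi(Q,f).$$

*Proof.* Assume $f\ne0$. Write $V=V_Q(f)$ and $\gamma=\gamma_Q(f)$.

**Step 1: normalization.** By [15, Section 2.5], $\Gamma(f)^2$ is the infimum of $\operatorname{tr}M$ over $M\succ0$ such that $f(\mathcal X)$ lies in a translate of the ellipsoid $\{v:\|M^{-1/2}v\|\le1\}$. Choose such an $M$ with $\operatorname{tr}M\le2\Gamma(f)^2$. The translate also contains $\mathbb E_Qf=0$, so $\|M^{-1/2}f(x)\|\le2$.

With $\tau=1/32$, set

$$S=V+\frac\gamma BV^{1/2}+\frac{M}{n\epsilon^2},\qquad y(x)=\frac{\tau}{\sqrt n}S^{-1/2}f(x),\qquad\Xi=n\,\mathbb E_Q\,yy^\top.$$

Then $\operatorname{tr}S\le2n\Psi(Q,f)$. The three summands of $S$ give, respectively,

$$\|\Xi\|_{\rm op}\le\tau^2,\qquad\operatorname{tr}\Xi\le\tau^2B,\qquad\|y(x)\|\le2\tau\epsilon.\tag{15}$$

For the middle bound, note that $V^{1/4}S^{-1}V^{1/4}\preceq(B/\gamma)I$, so $\operatorname{tr}(S^{-1}V)\le B$.

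For $u\in\mathbb R^d$, define

$$\beta_u(x)=\|y(x)\|\sin\frac{\langle u,y(x)\rangle}{\|y(x)\|},$$

with $\beta_u(x)=0$ if $y(x)=0$. For $u\sim\mathcal N(0,I)$, Gaussian integration by parts gives

$$\mathbb E[u\,\beta_u(x)]=e^{-1/2}y(x).\tag{16}$$

**Step 2: the mechanism.** The public randomness consists of independent vectors $z_1,\dots,z_B\sim\mathcal N(0,I/B)$, which form the columns of a matrix $Z$, and an independent uniform string $s\in\{\pm1\}^B$. For any string $t\in\{\pm1\}^B$, put

$$u(t)=\sum_jt_jz_j,\qquad\sigma_t=\beta_{u(t)}-\mathbb E_Q\beta_{u(t)}.$$

By (15), $|\sigma_t|\le\epsilon/8$.

The user keeps each record $x_i$ independently with probability $(1+\sigma_s(x_i))/2$, and otherwise replaces it by an erasure symbol $\perp$. Call the result $\tilde x_i$. If $x_i\sim Q$, its law given $(Z,s)$ is

$$p_s(x)=Q(x)\,\frac{1+\sigma_s(x)}2,\qquad p_s(\perp)=\frac12.$$

The user transmits a string $s'$, drawn with probability proportional to $\prod_ip_{s'}(\tilde x_i)$.

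For any symbol and any two strings $t,t'$, we have $p_t/p_{t'}\le\kappa$, where

$$\kappa=\frac{1+\epsilon/8}{1-\epsilon/8}\le e^{\epsilon/2}.$$

Removing one symbol therefore changes each output probability by a factor of at most $\kappa$, and replacing one changes it by a factor of at most $\kappa^2$. Coupling the erasures of the unchanged records proves $\epsilon$-LDP for all datasets.

**Step 3: the decoder.** Assume from now on that the records are drawn from $Q$. Then $s$ and $s'$ are conditionally independent and identically distributed given $(Z,\tilde x_1,\dots,\tilde x_n)$.

Let $\Pi$ be the posterior of $s$ given $(Z,\tilde x_2,\dots,\tilde x_n)$. For fixed $Z$, define an operator on functions on the hypercube by

$$(TF)(s)=\mathbb E[\,\mathbb E_\Pi F\mid Z,s\,].$$

For scalar functions $F$ and $F'$,

$$\mathbb E\big[F'(s)\,(I-T)F(s)\mid Z\big]=\mathbb E\big[\operatorname{Cov}_\Pi(F,F')\mid Z\big].\tag{17}$$

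Thus $T$ is a symmetric Markov matrix. Its entries are at least $\kappa^{-n}2^{-B}$, so $I-T$ is invertible on mean-zero functions, with inverse of norm at most $\kappa^n$. Apply this inverse to each coordinate of $u(\cdot)$, and define

$$F=(I-T)^{-1}u,\qquad a_0=F(s')-F(s).$$

The server can compute $a_0$. It is square-integrable, and $\mathbb Ea_0=0$ by exchangeability.

Condition on $x_1=x$ and on $(Z,\tilde x_2,\dots,\tilde x_n)$. Then $s\sim\Pi$, and the first record is kept with probability $(1+\mathbb E_\Pi\sigma_s(x))/2$. If it is kept, the law of $s'$ is proportional to $\Pi(t)(1+\sigma_t(x))$. If it is erased, the law of $s'$ is $\Pi$. The mixture of these two laws is exactly

$$t\mapsto\Pi(t)\Big[1+\tfrac12\big(\sigma_t(x)-\mathbb E_\Pi\sigma_s(x)\big)\Big].$$

Using (17), then (16) and $\mathbb E_Qy=0$, we obtain

$$\mathbb E[a_0\mid x_1=x]=\tfrac12\,\mathbb E\operatorname{Cov}_\Pi\big(F(s),\sigma_s(x)\big)=\tfrac12\,\mathbb E[u(s)\sigma_s(x)]=\frac{y(x)}{2\sqrt e}.$$

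Therefore

$$a=\frac{2\sqrt e}{\tau\sqrt n}\,S^{1/2}a_0$$

has the required influence function. Since $\operatorname{tr}S\le2n\Psi(Q,f)$, it remains to show that $\mathbb E\langle v,a_0\rangle^2\le4$ for every unit vector $v$.

**Step 4: a variance inequality on the hypercube.** Put $F_v=\langle v,F\rangle$ and $\mathcal V=\mathbb E\operatorname{Var}_\Pi F_v$. Conditioning on one more symbol reduces the expected variance, so

$$\mathbb E\langle v,a_0\rangle^2=2\,\mathbb E\operatorname{Var}\big(F_v(s)\mid Z,\tilde x_1,\dots,\tilde x_n\big)\le2\mathcal V.$$

Let $s^j$ be $s$ with coordinate $j$ flipped. Define

$$c_j=s_j\langle z_j,v\rangle,\qquad R_j=\frac{\Pi(s^j)}{\Pi(s)}=\prod_{i\ge2}\frac{p_{s^j}(\tilde x_i)}{p_s(\tilde x_i)},\qquad\xi=\sum_jc_j\,\frac{1+R_j}2.$$

The substitution $s\mapsto s^j$ shows that $\mathbb E_\Pi[s_j(1+R_j)]=0$, so $\mathbb E_\Pi\xi=0$. Also $\mathbb E[R_j\mid Z,s]=1$, so $\mathbb E[\xi\mid Z,s]=\langle v,u(s)\rangle$. By (17),

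$$\mathcal V=\mathbb E[F_v(s)\langle v,u(s)\rangle]=\mathbb E[F_v(s)\,\xi]=\mathbb E\operatorname{Cov}_\Pi(F_v,\xi)\le\sqrt{\mathcal V\,\mathbb E\xi^2}.$$

Thus $\mathcal V\le\mathbb E\xi^2$.

Given $(Z,s)$, the covariance of $R_j$ and $R_l$ is $(1+\Omega_{jl})^{n-1}-1$, where

$$\Omega_{jl}=\sum_{x\in\mathcal X}\frac{(p_{s^j}(x)-p_s(x))(p_{s^l}(x)-p_s(x))}{p_s(x)}.$$

The operator norm is submultiplicative under entrywise products. By the binomial theorem, this covariance matrix has norm at most $e^{n\|\Omega\|_{\rm op}}$. Since $\mathbb E(\sum_jc_j^2)^2\le3$, the Cauchy–Schwarz inequality gives

$$\mathbb E\xi^2\le1+\tfrac14\big(3\,\mathbb Ee^{2n\|\Omega\|_{\rm op}}\big)^{1/2}.\tag{18}$$

**Step 5: the bound on $\Omega$.** By the symmetry of the $z_j$, assume that $s=(1,\dots,1)$. Symbols with $y(x)=0$ contribute zero to the expressions below. For the others, put

$$\theta_j(x)=\frac{\langle z_j,y(x)\rangle}{\|y(x)\|},\qquad\zeta_j(x)=\|y(x)\|\big(e^{-2\mathrm i\theta_j(x)}-1\big).$$

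Then $\beta_{u(s^j)}-\beta_{u(s)}=\operatorname{Im}\big(e^{\mathrm i\sum_l\theta_l}\zeta_j\big)$. Centering reduces second moments, and $1+\sigma_s\ge1/2$. It follows that $n\|\Omega\|_{\rm op}\le W^2$, where

$$W=\sup_{h\in\mathbb R^B,\ \|h\|=1}\Big(n\,\mathbb E_Q\Big|\sum_jh_j\zeta_j\Big|^2\Big)^{1/2}.$$

Taylor's theorem gives $|\zeta_j+2\mathrm i\langle z_j,y\rangle|\le2\|y\|\theta_j^2$. Hence

$$W\le2\|\Xi^{1/2}Z\|_{\rm op}+\Big(4n\,\mathbb E_Q\,\|y\|^2\sum_j\theta_j^4\Big)^{1/2}.$$

For a fixed matrix $A$ and a standard Gaussian matrix $\mathbf G$ with $B$ columns, Chevet's inequality [25] states that $\mathbb E\|A\mathbf G\|_{\rm op}\le\|A\|_F+\sqrt B\|A\|_{\rm op}$. Together with $\mathbb E\theta_j^4=3/B^2$ and (15), it yields

$$\mathbb EW\le4\tau+\sqrt{12}\,\tau\le\tfrac14.$$

Replacing $z_j$ by $z_j'$ changes $\zeta_j$ by at most $2|\langle z_j-z_j',y\rangle|$. By (15), $W$ is therefore $2\tau$-Lipschitz in $Z$ for the Frobenius norm. The entries of $Z$ have variance at most one, so Gaussian concentration [25] gives

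$$\Pr[W>\tfrac14+t]\le e^{-t^2/(8\tau^2)}=e^{-128t^2}\qquad(t\ge0).$$

Since $2W^2\le\frac14+4(W-\frac14)_+^2$, we get

$$\mathbb Ee^{2W^2}\le e^{1/4}\cdot\frac{128}{124}<2.$$

By (18), $\mathcal V\le2$, which completes the proof. ∎

### C.3. Achievability

We use a pilot estimate followed by a one-step correction, as in [26]. In this subsection, $O(\cdot)$ and $o(\cdot)$ may depend on the loss and the user types, but they are uniform in $P$.

*First stage.* Set aside $\lceil N^{2/3}\rceil$ users of each type, and divide those of the first type evenly among the symbols. A user assigned to $x$ sends one bit, by randomized response, about whether its first record equals $x$.

The server projects the resulting unbiased estimate of $P$ onto the simplex and mixes it with the uniform distribution at weight $1/N$. This gives a full-support distribution $Q$. With $\eta=N^{-0.3}$, Hoeffding's inequality shows that $\|Q-P\|\le\eta$ except with probability $o(1/N)$.

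*Second stage.* Choose $f_1,\dots,f_J$ that are centered under $Q$, sum to $\varphi_Q$, and attain $\Phi_1(Q)$. Each of the $N'=N-\lceil N^{2/3}\rceil$ remaining users of type $j$ runs the mechanism of Lemma 2 for $(Q,f_j)$, with independent randomness.

Let $A$ be the sum of all decoded vectors divided by $N'$, and let $\bar A$ be its projection onto the ball of radius $N^{-1/4}$. The server outputs

$$\hat w=w_Q-H_Q^{-1/2}\bar A.$$

Each user sends at most one message, and that message is private for every fixed history. The protocol is therefore admissible with $\delta_k=0$.

*Risk.* Condition on a value of $Q$ with $\|Q-P\|\le\eta$. By pure privacy, the law of the decoded vector $a$ of a type-$j$ user, on any fixed dataset, is at most $e^{n_j\epsilon_j}$ times its law when the records come from $Q$. Hence $\mathbb E[\|a\|^2\mid\mathcal D]=O(1)$, uniformly in $\mathcal D$ and $Q$.

The mean and the second moment of $a$ are therefore polynomials in $P$ with uniformly bounded coefficients. Expanding them at $Q$ and using Lemma 2 gives

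$$\mathbb Ea=\mathbb E_Pf_j+O(\eta^2),\qquad\mathbb E\|a\|^2\le C\,\Psi_j(Q,f_j)+O(\eta).$$

Put $\Delta=H_Q^{1/2}(w_Q-w_P)$, which is $O(\eta)$ by strong convexity. By Taylor's theorem,

$$\mathbb EA=H_Q^{-1/2}\nabla\mathcal L_P(w_Q)+O(\eta^2)=\Delta+O(\eta^2).$$

For large $N$, the vector $\Delta$ lies in the projection ball. The users are independent and $\eta^4=o(1/N)$, so the uniform continuity of $\Phi_1$ gives

$$\mathbb E\|\bar A-\Delta\|^2\le\mathbb E\|A-\Delta\|^2\le\frac{C\,\Phi_1(P)+o(1)}{N}.$$

Finally, $\hat w-w_P=H_Q^{-1/2}(\Delta-\bar A)=O(N^{-1/4})$. The excess loss thus equals $(\frac12+o(1))\|\bar A-\Delta\|^2$.

If $\|Q-P\|>\eta$, the output still lies in a fixed bounded set, so this event contributes $o(1/N)$ to the risk. This proves part (a). ∎

### C.4. Proof of Corollary 2

Without privacy, use (8) in place of (6) and (7) in Section C.1. Inequality (13) becomes

$$\frac{\operatorname{tr}V_{P'}(f)}n+\frac{\gamma_{P'}(f)^2}{n2^B}\le2\,\mathbb E\|A\|^2.$$

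Because $P'$ has full support, the left side is again a squared norm on functions modulo constants. The rest of Section C.1 applies unchanged. With $V=V_P(\varphi_P)$, it gives

$$r(\infty,B)\ge c\left(\frac{\operatorname{tr}V}n+\frac{(\operatorname{tr}V^{1/2})^2}{n2^B}\right).$$

Theorem 2(b) gives $r(\epsilon,B')\ge c\,\Gamma(\varphi_P)^2/(n\epsilon)^2$ for every $B'$. By Theorem 2(a) and the continuity of $\Phi_1$, the value $r(\epsilon,2^B)$ is at most a universal constant times the sum of these two lower bounds. ∎
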